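# Off-Policy Fitted Q-Evaluation without a Regression Oracle: Continuation and Inference Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of Fitted Q-Evaluation (FQE) with differentiable function approximators assumes that nonconvex regressions can be solved globally and that the data identify their solutions globally. We show that Bellman completeness can replace both assumptions. If the target network moves slowly away from a function whose backup is known, every intermediate regression is well specified, and gradient descent follows the true solution. The data need only cover the tangent spaces along one curve. The resulting estimator takes polynomially many gradient steps and attains the asymptotic variance of FQE after an explicit polynomial burn-in. It satisfies finite-sample normal and bootstrap approximations. The convergence guarantee extends to policy optimization, discounting and approximate completeness. On one family satisfying our assumptions, ordinary FQE is inconsistent even with an exact regression oracle. On a globally identifiable subfamily, making it succeed is as hard as learning parity with noise. Both obstructions apply to all estimators if completeness is weakened to realizability, or if coverage holds only at the endpoints of the curve.

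## 1 Introduction

Off-policy evaluation (OPE) asks for the value of a target policy from data collected under another policy. FQE approaches it through a sequence of least-squares problems. Zhang, Zhang, Ni and Wang (2022) showed that, for a differentiable function class, the asymptotic error of FQE is governed by the tangent spaces of the class at the true Q functions.

This suggests that a smooth nonlinear class should be about as easy to use as a linear one. Their theorem, however, uses three global ingredients:

- exact minimizers of nonconvex losses;
- a population estimating equation with a unique root;
- a tightness constant $B(\delta)$, whose size they leave open.

Yin, Wang and Wang (2023) obtain polynomial sample sizes for policy learning, but keep the exact minimizers and assume global identifiability with a quadratic margin.

Such assumptions look unavoidable, because smooth nonlinear regression can be unidentifiable or computationally hard. But Bellman completeness provides more than a regression problem. It says that the backup of *every* function in the class belongs to the class, and the logged next states let us compute labels for all of these backups. The data therefore contain a connected family of well-specified regressions. One of them is already solved when the reward parameter is known, since the backup of zero is the reward. We can move continuously from that regression to the ones FQE needs.

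We make three contributions.

1. **Global convergence.** Gradient descent with a slowly moving target network tracks the true Bellman backup (Theorem 6.1). The loss may have spurious local minima, and even spurious global minima. This gives oracle-free guarantees for evaluation and policy optimization (Theorem 6.3).
2. **Finite-sample inference.** The evaluation error is at most $\sigma\sqrt{2\log(8/\delta)/K}+\widetilde O(1/K)$, where $\sigma^2$ is the variance found by Zhang et al. The burn-in, remainder and step count are explicit polynomials (Theorem 6.2). The bootstrap is valid at a quantified rate (Theorem 7.1).
3. **Separation.** No choice of regression solver gives ordinary FQE these guarantees. They also become impossible for every estimator under two natural weakenings of our assumptions (Theorem 8.1).

## 2 Related Work

**FQE with function approximation.** Munos and Szepesvári (2008) analyze fitted iteration under concentrability. Duan, Jia and Wang (2020) and Hao et al. (2021) develop error bounds and bootstrap inference for linear classes. Zhang et al. (2022) extend these to differentiable classes, and we use their variance formula. Yin et al. (2023) and Di et al. (2024) study pessimistic policy learning with a nonlinear regression oracle.

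**Target networks.** Hard and soft target updates were popularized by Mnih et al. (2015) and Lillicrap et al. (2016). Convergence is known for linear classes under various conditions (Zhang, Yao and Whiteson, 2021; Lee, 2026), and neural TD converges for wide networks near initialization (Cai et al., 2019). For general classes, Fellows et al. (2023) assume that the iterates remain in a region of contraction, and Asadi et al. (2023) assume a strongly convex loss. We assume neither.

**Continuation.** Following a solution through a deformation of the problem is classical (Allgower and Georg, 1990) and underlies curriculum learning (Bengio et al., 2009). Gargiani et al. (2020) analyze gradient tracking when a suitable homotopy is given. Our one-step contraction is the tangential cone argument of Hanke, Neubauer and Scherzer (1995). In RL, Perdomo et al. (2021) anneal the discount factor to stabilize control systems. Van der Laan and Kallus (2026) anneal the temperature in fitted iteration, using exact regressions over a convex class. Our new point is that completeness supplies a homotopy for the regression itself, and that this homotopy also identifies the solution.

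**Hardness.** Periodic functions are standard hard cases for gradient methods (Shalev-Shwartz et al., 2017). Golowich, Moitra and Rohatgi (2024) show that exploration can be computationally harder than regression. Our separation shows that evaluation can be easier than the regression FQE reduces it to.

**Comparison of theories.**

| Work | Optimization | Identification | Tangent coverage | Burn-in |
|---|---|---|---|---|
| Zhang et al. (2022) | Global oracle | Unique population root | At the true parameters | Unquantified |
| Yin et al. (2023) | Global oracle | Global quadratic margin | At all parameters | Polynomial |
| This paper | Gradient descent | One known backup | Along one curve through the true parameters | Polynomial |

## 3 Preliminaries

**Markov decision process.** Consider a time-homogeneous MDP with state-action pairs $x=(s,a)\in\mathcal X$, reward $r$, horizon $H$ and a known initial distribution. For $f:\mathcal X\to\mathbb R$, set
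$$V_f(s)=\int f(s,a)\,\pi(da\mid s),\qquad (\mathcal Pf)(x)=r(x)+\mathbb E[V_f(s')\mid x].$$
Both $f\mapsto V_f$ and $\mathcal P$ are nonexpansive in the supremum norm.

Let $\mathcal F=\{f_\theta:\theta\in\Theta\subset\mathbb R^d\}$, and write $V_\beta=V_{f_\beta}$. We allow a known terminal payoff $Q_{H+1}=f_{\theta^*_{H+1}}$, which is zero in Zhang et al. (2022). The Q functions satisfy $Q_h=\mathcal PQ_{h+1}$.

**Off-policy evaluation.** Let $\mu_h$ be the law of $x_h$ under the target policy $\pi$. The goal is to estimate $v_\pi=\mathbb E_{\mu_1}Q_1$. We observe $K$ i.i.d. episodes of $H$ transitions from an unknown behavior policy, whose average occupancy measure is $\bar\mu$. The empirical mean over episodes is $\mathbb P_K$.

## 4 Fitted Q-Evaluation by Continuation

### 4.1 The regression gradient

For an online parameter $\theta$ and a target parameter $\beta$, one episode contributes
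$$z(\theta,\beta)=\frac1H\sum_{j=1}^H\big(f_\theta(x_j)-r(x_j)-V_\beta(s_{j+1})\big)\nabla f_\theta(x_j).$$
The empirical and population least-squares gradients are
$$\widehat g=\mathbb P_Kz,\qquad g(\theta,\beta)=\mathbb Ez(\theta,\beta)=\mathbb E_{\bar\mu}\big[(f_\theta-\mathcal Pf_\beta)\nabla f_\theta\big].$$

### 4.2 The algorithm

Ordinary FQE switches its target at once from $\widehat\theta_{h+2}$ to $\widehat\theta_{h+1}$. We spread that switch over $M$ increments.

> **Algorithm 1 (Continuation FQE).**
> **Input:** the data, $\theta^*_{H+1}$, and an anchor $(\beta_0,\theta^{\rm init})$.
>
> 1. Set $\theta=\theta^{\rm init}$, $\widehat\theta_{H+2}=\beta_0$ and $\widehat\theta_{H+1}=\theta^*_{H+1}$.
> 2. For $h=H,\dots,1$:
>    - For $j=1,\dots,M$, set $\beta=\widehat\theta_{h+2}+\frac jM(\widehat\theta_{h+1}-\widehat\theta_{h+2})$ and take $2n$ steps $\theta\leftarrow\operatorname{Proj}_\Theta\big(\theta-\eta\,\widehat g(\theta,\beta)\big)$.
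>    - Set $\widehat\theta_h=\theta$ and $\widehat Q_h=f_{\widehat\theta_h}$.
> 3. Return $\widehat v_\pi=\mathbb E_{\mu_1}\widehat Q_1$.

We call the $2n$ steps with a common target a *block*. Each step costs one projection and $KH$ evaluations of $f$, $\nabla f$ and $V$. The same data are used throughout.

## 5 Assumptions

Fix $\kappa\ge1$ and $\lambda\in(0,1]$, and put $\rho=\lambda/(4\kappa^2)$.

**Assumption 5.1 (Smoothness).** The set $\Theta$ is compact and convex, with diameter at most $\kappa$. For all $\theta,\beta\in\Theta$ and all $x,s'$,
$$\|\nabla f_\theta(x)\|\le\kappa,\qquad \|\nabla f_\theta(x)-\nabla f_\beta(x)\|\le\kappa\|\theta-\beta\|,\qquad |f_\theta(x)-r(x)-V_\beta(s')|\le\kappa .$$

Given parameters $\theta_h^*$, put $\theta^*_{H+2}=\beta_0$ and define a polygon and a tube around it:
$$\Gamma=\bigcup_{h=1}^H[\theta^*_{h+2},\theta^*_{h+1}],\qquad U=\{\beta\in\Theta:\operatorname{dist}(\beta,\Gamma)\le\rho\}.$$

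**Assumption 5.2 (Completeness).** There are $\theta^*_1,\dots,\theta^*_H\in\Theta$ and a continuous map $\mathbb T:U\to\Theta$ such that $\mathcal Pf_\beta=f_{\mathbb T\beta}$ on $U$ and $\theta_h^*=\mathbb T\theta^*_{h+1}$ for $h\le H$.

**Assumption 5.3 (Tangent coverage).** The matrix $\Sigma(\theta)=\mathbb E_{\bar\mu}[\nabla f_\theta\nabla f_\theta^\top]$ satisfies $\Sigma(\theta)\succeq4\lambda I$ on the curve $\mathbb T(\Gamma)$. For $h\le H$, the ball of radius $\rho$ around $\theta_h^*$ lies in $\Theta$.

**Assumption 5.4 (Anchor).** $\|\theta^{\rm init}-\mathbb T\beta_0\|\le\rho/2$.

**Remark on completeness.** The map $\mathbb T$ is unknown, and no modulus of continuity is assumed. Ordinary completeness, $\mathcal P\mathcal F\subset\mathcal F$, implies Assumption 5.2 whenever distinct parameters give distinct functions on $\mathcal X$. Indeed, a continuous injection of a compact set has a continuous inverse. Distinct parameters may still agree everywhere on the data.

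**Remark on the anchor.** Zhang et al. assume $f_0=0$ and $r=f_{\theta_r}$. In that setting the anchor is $(0,\theta_r)$, so it suffices to know the reward parameter approximately. If the only reward is the terminal payoff, the anchor is $(0,0)$. Neither choice uses any knowledge of the dynamics.

**Remark on coverage.** Zhang et al. require nonsingularity at the points $\theta^*_h$. We also require it on the arcs joining these points to each other and to $\mathbb T\beta_0$. Theorem 8.1 shows that the arcs cannot be dropped. We need no density ratio.

**Notation.** The algorithm uses
$$\eta=\frac1{3\kappa^2},\qquad \tau=\frac{\rho\sqrt\lambda}{8\kappa},\qquad M=\lceil\kappa/\tau\rceil,\qquad n=\lceil12\kappa^2\lambda^{-1}\log(4K)\rceil .$$
For $\delta\in(0,1)$, let
$$\iota=d\log(3K)+\log(8H/\delta),\qquad R_K=H^2\kappa^{10}\lambda^{-7/2}\,\frac{\iota}{K}.$$
The letter $C$ denotes absolute constants, and $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm.

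## 6 Continuation Theory for Differentiable FQE

All proofs are in the appendices.

### 6.1 Tracking a moving target

The first theorem is deterministic. Its targets may therefore depend on the data and on earlier iterates.

**Theorem 6.1 (Tracking).** Let Assumptions 5.1 and 5.4 hold. Let $U\subset\Theta$ be any set, and let $\mathbb T:U\to\Theta$ be continuous, with
$$\|\mathcal Pf_\beta-f_{\mathbb T\beta}\|_\infty\le\varepsilon_0,\qquad \Sigma(\mathbb T\beta)\succeq\lambda I\qquad(\beta\in U).$$
Suppose each segment $[\beta_{j-1},\beta_j]$ lies in $U$ and has length at most $\tau$. Starting from $\theta^{\rm init}$, run one block for each of $\beta_1,\beta_2,\dots$, using gradient estimates within $\varepsilon_1$ of $g$.

If $\varepsilon:=\varepsilon_1+\kappa\varepsilon_0\le\lambda\rho/16$, then from the $n$-th step of every block $j$ onward,
$$\|\theta-\mathbb T\beta_j\|\le\frac{\rho}{4K}+\frac{4\varepsilon}{\lambda}.$$
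The bound holds both before and after projection.

The total distance traveled is unrestricted, so the tangent features may change completely during training.

### 6.2 Finite-sample error and normal approximation

Let $\Sigma_h=\Sigma(\theta_h^*)$ and $\nu_h=\mathbb E_{\mu_h}\nabla f_{\theta_h^*}$. The asymptotic variance of Zhang et al. can be written as
$$\sigma^2=\frac1H\,\mathbb E_{x\sim\bar\mu,\,s'}\Big[\Big(\sum_{h=1}^H\nu_h^\top\Sigma_h^{-1}\nabla f_{\theta_h^*}(x)\,\big(Q_h(x)-r(x)-V_{Q_{h+1}}(s')\big)\Big)^2\Big].$$

**Theorem 6.2 (Main theorem).** Let Assumptions 5.1–5.4 hold, and let $K\ge CH^2\kappa^{12}\lambda^{-5}\iota$. Algorithm 1 takes $O(H\kappa^6\lambda^{-5/2}\log K)$ gradient steps and has the following guarantees.

(i) With probability at least $1-\delta$,
$$|\widehat v_\pi-v_\pi|\le\sigma\sqrt{\frac{2\log(8/\delta)}K}+CR_K,\qquad \max_{h\le H}\|\widehat\theta_h-\theta_h^*\|\le \frac{CH\kappa^4}{\lambda^{3/2}}\sqrt{\frac\iota K}.$$

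(ii) If $\sigma>0$ and $\Phi$ is the standard normal distribution function, then
$$\sup_t\Big|\mathbb P\big(\sqrt K(\widehat v_\pi-v_\pi)\le t\big)-\Phi(t/\sigma)\Big|\le C\Big(\delta+\frac{\sqrt K R_K}{\sigma}\Big).$$

**Remarks.** For this estimator, the parameter bound replaces $B(\delta)$ by an explicit expression, at the cost of a logarithm in $K$.

The leading error term does not involve the conditioning along the arcs. By Minkowski's inequality,
$$\sigma\le\frac{\kappa}{\sqrt H}\sum_h\big(\nu_h^\top\Sigma_h^{-1}\nu_h\big)^{1/2}.$$
Each quadratic form is one plus the $\chi^2$-divergence between $\mu_h$ and $\bar\mu$ restricted to the tangent space at $\theta_h^*$.

### 6.3 Extensions and special cases

**Policy optimization and approximate completeness.** Now allow $V_f(s)=\gamma\int f(s,a)\pi(da\mid s)$ or $V_f(s)=\gamma\max_af(s,a)$, with $\gamma\le1$. Algorithm 1 may run for any number of stages.

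**Theorem 6.3.** Let Assumptions 5.1 and 5.4 hold. Suppose $\mathbb T:\Theta\to\Theta$ is continuous and, for all $\beta$,
$$\|\mathcal Pf_\beta-f_{\mathbb T\beta}\|_\infty\le\varepsilon_0\le\frac{\lambda\rho}{32\kappa},\qquad\Sigma(\mathbb T\beta)\succeq\lambda I.$$
If $K\ge C\kappa^{10}\lambda^{-4}\iota$, then with probability at least $1-\delta$ every stage satisfies
$$\|\widehat Q_h-\mathcal P\widehat Q_{h+1}\|_\infty\le\mathcal E:=\frac C\lambda\Big(\kappa^4\sqrt{\iota/K}+\kappa^2\varepsilon_0\Big).$$
In finite-horizon control, the greedy policy is $2H\mathcal E$-optimal. If $\gamma<1$ and $Q$ is the fixed point of $\mathcal P$, the output after $J$ stages is within $\gamma^J\|Q_{H+1}-Q\|_\infty+\mathcal E/(1-\gamma)$ of $Q$ in supremum norm.

**Simulator access.** When transitions can be sampled at chosen pairs, coverage reduces to a property of the function class.

**Corollary 6.4.** In Theorem 6.3, replace the condition on $\Sigma$ by
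$$\sup_x|\nabla f_\theta(x)^\top v|\ge4d\sqrt\lambda\,\|v\|\qquad\text{for all }\theta,v.$$
With probability at least $1-\delta$, a simulator yields $J$ stages with residuals at most $\epsilon+C\kappa^2\varepsilon_0/\lambda$, using $\operatorname{poly}(J,\kappa,1/\lambda,1/\epsilon,\log(1/\delta))$ queries.

No eluder dimension enters. For example, the functions $(1-\|\theta-x\|^2)_+^2$ on $\mathbb R^d$, with $\theta\in[-2,2]^d$, satisfy the displayed condition with $\lambda\asymp d^{-2}$. Yet $2^d$ of them have disjoint supports.

**Sinusoidal networks.** Let $x=(t,y)$, where $t$ is a static context and $y$ is a bounded state-action vector. Under the target policy, suppose $y'=Gy+W$, with an unknown contraction $G$ and independent noise $W$ of unknown law. Take $r=0$ and
$$f_\theta(t,y)=\operatorname{Re}\sum_{j=1}^pc_j\,e^{i(jt+w_j^\top y)},$$
where the complex amplitudes $c_j$ and real weights $w_j$ range over centered balls.

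Completeness holds with $\mathbb T(c_j,w_j)=(c_j\mathbb Ee^{iw_j^\top W},G^\top w_j)$. Any parameter with all $w_j=0$ is a fixed point, and hence gives a known anchor.

Suppose that under $\bar\mu$ the context is uniform on the circle and independent of $y$, and that $y$ is centered with covariance $S\succ0$. Orthogonality in $t$ shows that the quadratic form of $\Sigma(\theta)$ in direction $(\dot c,\dot w)$ is
$$\frac12\sum_j\big(|\dot c_j|^2+|c_j|^2\,\dot w_j^\top S\dot w_j\big).$$
Tangent coverage therefore holds whenever the amplitudes stay away from zero along the curve, however far the weights move.

## 7 Bootstrapping and Distributional Consistency

Resample $K$ episodes with replacement, as in Hao et al. (2021), and rerun Algorithm 1 to obtain $\widehat v_\pi^\circ$. Let $\mathbb P^\circ$ denote probability conditional on the data.

**Theorem 7.1.** Under the conditions of Theorem 6.2, with $\sigma>0$, the following holds with probability at least $1-\delta$:
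$$\sup_t\Big|\mathbb P^\circ\big(\sqrt K(\widehat v^\circ_\pi-\widehat v_\pi)\le t\big)-\Phi(t/\sigma)\Big|\le C\Big(\delta+\frac{\sqrt KR_K}\sigma\Big).$$

Take $\delta=K^{-1/2}$. Together with Theorem 6.2(ii), this shows that the basic bootstrap confidence interval has coverage error $\widetilde O(K^{-1/2})$.

## 8 Information-Theoretic and Computational Lower Bounds

Take $H=1$ and $r=0$. Call an estimator *label-based* if it sees each transition only through the pair $(x,V_{Q_2}(s'))$. Ordinary FQE is label-based for every regularizer and solver, including gradient descent after a hard target update.

Learning parity with noise (LPN) asks for $\mathsf z\in\{0,1\}^m$ from samples $(y,\zeta(-1)^{\mathsf z^\top y})$. Here $y$ is uniform on $\{0,1\}^m$, and $\zeta$ is an independent sign with $\mathbb P(\zeta=1)=3/4$. It is a standard cryptographic assumption that LPN has no polynomial-time algorithm; see Blum, Kalai and Wasserman (2003).

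We say that a family of MDPs indexed by $\mathsf z\in\{0,1,2\}^m$ is *hard* for a class of estimators if both statements below hold.

- **(a) Statistical failure.** For every $K$, every estimator in the class has error at least $1$ with probability at least $1/2$ on some member.
- **(b) Computational failure.** A polynomial-time estimator in the class that has error below $1/2$ with probability at least $2/3$ for all $\mathsf z\in\{0,1\}^m$ would solve LPN in polynomial time.

**Theorem 8.1.** For each $m$ there are three families with $d,\kappa,1/\lambda\le\operatorname{poly}(m)$. Each has a known class satisfying Assumption 5.1 and the known backup $\mathcal Pf_0=f_0=0$.

(i) The first satisfies Assumptions 5.2–5.4, with completeness and coverage on all of $\Theta$. It is hard for label-based estimators. Statement (b) remains true on a smaller complete class satisfying
$$\|f_\theta-f_{\theta'}\|_{\bar\mu}\ge\|\theta-\theta'\|/\operatorname{poly}(m)\quad\text{for all }\theta,\theta'. \tag{8.1}$$

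(ii) The second has $Q_1,Q_2\in\mathcal F$ and coverage on all of $\Theta$. It is hard for all estimators.

(iii) The third satisfies Assumptions 5.2 and 5.4, and has coverage at both endpoints of $\mathbb T(\Gamma)$. It is hard for all estimators.

By Theorem 6.2, Algorithm 1 solves the first family in polynomial time. Gradual target updates thus succeed where hard updates fail. There is no conflict with Zhang et al., whose unique-root assumption fails here. Inequality (8.1) shows that the computational separation persists under both uniform coverage conditions of Yin et al.

## 9 Summary and Future Work

Bellman completeness is usually used to control error propagation. We have shown that it also makes the nonconvex Bellman regressions solvable and identifiable, given one known backup and tangent coverage along a curve.

The theory does not cover ReLU activations or redundant parametrizations. A network with a trainable output layer is singular at the zero function, so its curve must avoid that point, as in Section 6.3. Theorem 8.1(iii) rules out crossing arbitrary singularities, and it remains open which ones can be crossed. We have not optimized the polynomial exponents, and we make no claim that $\sigma^2$ is the smallest attainable variance.

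## A Proof of Theorem 6.1

For a probability measure $\mu$, write $\Sigma_\mu(\theta)=\mathbb E_\mu[\nabla f_\theta\nabla f_\theta^\top]$. If $\Sigma_\mu(\theta')\succeq\lambda I$, Taylor's theorem gives
$$\|f_\theta-f_{\theta'}\|_\infty\ge\|f_\theta-f_{\theta'}\|_\mu\ge\sqrt\lambda\,\|\theta-\theta'\|-\tfrac\kappa2\|\theta-\theta'\|^2. \tag{A.1}$$

### A.1 The backup cannot jump

**Lemma A.1.** Let $\mathbb T$ be continuous on $[\beta,\beta']$, with Bellman error at most $\varepsilon_0$ there. Suppose $\Sigma_\mu(\mathbb T\beta)\succeq\lambda I$ for some $\mu$. If
$$D:=\kappa\|\beta'-\beta\|+2\varepsilon_0<\frac\lambda{2\kappa},$$
then $\|\mathbb T\beta'-\mathbb T\beta\|\le2D/\sqrt\lambda$.

*Proof.* For $t\in[0,1]$, let $e(t)=\|\mathbb T(\beta+t(\beta'-\beta))-\mathbb T\beta\|$. Nonexpansiveness of $\mathcal P$ and (A.1) give
$$\sqrt\lambda\,e(t)-\kappa e(t)^2/2\le D.$$
At $e(t)=\sqrt\lambda/\kappa$, the left side would equal $\lambda/(2\kappa)>D$. Since $e$ is continuous and $e(0)=0$, it stays below $\sqrt\lambda/\kappa$. In that range the left side is at least $\sqrt\lambda\,e(t)/2$. ∎

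### A.2 Local contraction

**Lemma A.2.** Let $\theta,\bar\theta\in\Theta$ satisfy $\|\theta-\bar\theta\|\le\rho$ and $\Sigma_\mu(\bar\theta)\succeq\lambda I$. Put $g_0=\mathbb E_\mu[(f_\theta-f_{\bar\theta})\nabla f_\theta]$ and $q=1-\eta\lambda/4$. Then
$$\|\theta-\eta g_0-\bar\theta\|\le q\|\theta-\bar\theta\|.$$

*Proof.* Let $e=\theta-\bar\theta$ and $F=\|f_\theta-f_{\bar\theta}\|_\mu$. Since $\rho\le\sqrt\lambda/(2\kappa)$, (A.1) gives $F\ge\frac34\sqrt\lambda\|e\|$. Taylor expansion at $\theta$ gives, pointwise,
$$|\nabla f_\theta^\top e-(f_\theta-f_{\bar\theta})|\le\kappa\|e\|^2/2\le F/3.$$
Hence $g_0^\top e\ge\frac23F^2$. Also $\|g_0\|\le\kappa F$. As $\eta\kappa^2=1/3$,
$$\|e-\eta g_0\|^2\le\|e\|^2-\eta F^2\le\big(1-\tfrac9{16}\eta\lambda\big)\|e\|^2\le q^2\|e\|^2.\qquad∎$$

### A.3 Completion of the proof

We have $\kappa\tau+2\varepsilon_0\le\rho\sqrt\lambda/4<\lambda/(2\kappa)$. Lemma A.1 therefore gives $\|\mathbb T\beta_j-\mathbb T\beta_{j-1}\|\le\rho/2$.

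Suppose block $j$ starts within $\rho/2$ of $\mathbb T\beta_{j-1}$, as it does for $j=1$. It then starts within $\rho$ of $\bar\theta=\mathbb T\beta_j$.

The gradient used differs from $g_0$ by at most $\varepsilon$, and projection does not increase the distance to $\bar\theta\in\Theta$. By Lemma A.2, one step turns a distance $e\le\rho$ into a distance at most $qe+\eta\varepsilon\le\rho$. After $t$ steps the distance is thus at most $q^t\rho+4\varepsilon/\lambda$, both before and after projection.

Since $q^n\le1/(4K)$, this is the claimed bound for $t\ge n$. That bound is at most $\rho/2$, which completes the induction. ∎

## B Proof of Theorems 6.2 and 7.1

Set
$$\omega=2\sqrt{\iota/K},\qquad\alpha=41\kappa^3\omega/\lambda,\qquad\Delta=2H\kappa\alpha/\sqrt\lambda .$$
The condition on $K$ ensures $\Delta\le\rho/2$, and hence $\alpha\le\rho/4$.

### B.1 Concentration

**Lemma B.1.** Let $Y(u)$ be a vector-valued function of an episode, indexed by a subset of a ball of radius $R$ in $\mathbb R^{2d}$. Suppose $\|Y\|\le b$ and $Y$ is $\ell$-Lipschitz in $u$. With probability at least $1-\delta/(8H)$,
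$$\sup_u\|\mathbb P_KY(u)-\mathbb EY(u)\|\le(3b+2\ell R)\,\omega/2.$$

*Proof.* For fixed $u$, the expected deviation is at most $b/\sqrt K$. By the bounded differences inequality, the deviation exceeds $b(1+\sqrt{2t})/\sqrt K$ with probability at most $e^{-t}$.

Take $t=2\iota$ and a union bound over an $R/K$-net of size at most $(3K)^{2d}$. Passing from the net to all $u$ costs $2\ell R/K$. ∎

The function $z$ is bounded by $\kappa^2$ and is $\sqrt5\kappa^2$-Lipschitz in $(\theta,\beta)$. Put $\widehat g_h=\widehat g(\theta_h^*,\theta^*_{h+1})$, and note that $g(\theta_h^*,\theta_{h+1}^*)=0$.

Apply the lemma to $z$ with $R=\sqrt2\kappa$, and to each $z-z(\theta_h^*,\theta^*_{h+1})$ with $R=\sqrt2\Delta$. With probability at least $1-\delta/4$,
$$\sup_{\Theta\times\Theta}\|\widehat g-g\|\le10\kappa^3\omega, \tag{B.1}$$
and, for every $h\le H$,
$$\|(\widehat g-g)(\theta,\beta)-\widehat g_h\|\le16\kappa^2\Delta\omega\quad\text{if }\|\theta-\theta_h^*\|\le\Delta,\ \|\beta-\theta^*_{h+1}\|\le\Delta. \tag{B.2}$$
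On this event both inequalities hold with their right sides halved. The spare factor is for the bootstrap. Sections B.2 and B.3 use no other property of the data.

### B.2 Localization

Let $\beta'\in\Gamma$ and $\beta\in\Theta$ satisfy $\|\beta-\beta'\|\le\rho$. The segment between them lies in $U$, so Lemma A.1 gives
$$\|\mathbb T\beta-\mathbb T\beta'\|\le2\kappa\rho/\sqrt\lambda=\sqrt\lambda/(2\kappa). \tag{B.3}$$
Consequently $\|\nabla f_{\mathbb T\beta}^\top v\|_{\bar\mu}\ge(2\sqrt\lambda-\sqrt\lambda/2)\|v\|$. Thus $\Sigma\succeq\lambda I$ on $\mathbb T(U)$.

We prove by backward induction that
$$\|\widehat\theta_h-\theta_h^*\|\le\Delta,\qquad\|\widehat Q_h-Q_h\|_\infty\le(H-h+1)\kappa\alpha. \tag{B.4}$$
The parameters with indices $H+1$ and $H+2$ are exact.

Suppose (B.4) holds for all earlier stages. The vertices of the target path through stage $h$ are then within $\Delta$ of the corresponding vertices of $\Gamma$, so that path lies in $U$. Its increments have length at most $\kappa/M\le\tau$.

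Theorem 6.1 applies with $\varepsilon=10\kappa^3\omega\le\lambda\rho/16$. From step $n$ of the last block of stage $h$ onward, the iterates are therefore within $\alpha$ of
$$\bar\theta_h:=\mathbb T\widehat\theta_{h+1}.$$

Let $\theta\in\Theta$ be any point within $\alpha$ of $\bar\theta_h$. By (B.3), $\|\theta-\theta_h^*\|\le\sqrt\lambda/\kappa$. Also,
$$\|f_\theta-Q_h\|_\infty\le\kappa\alpha+\|\widehat Q_{h+1}-Q_{h+1}\|_\infty\le(H-h+1)\kappa\alpha.$$
Now (A.1) gives $\|\theta-\theta_h^*\|\le\Delta$. This proves (B.4). It also places $\bar\theta_h$ and all the iterates just considered within $\Delta$ of $\theta^*_h$.

### B.3 First-order expansion

Consider the last $n$ steps of stage $h$. Their points before projection lie within $\alpha+\Delta\le\rho$ of $\theta_h^*$, so the projection is inactive.

For an iterate $\theta$ in this range, the segment $[\theta,\bar\theta_h]$ lies within $\Delta$ of $\theta_h^*$. Hence, pointwise,
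$$|f_\theta-f_{\bar\theta_h}-\nabla f_{\theta_h^*}^\top(\theta-\bar\theta_h)|\le\kappa\Delta\alpha,\qquad\|\nabla f_\theta-\nabla f_{\theta_h^*}\|\le\kappa\Delta. \tag{B.5}$$
It follows that $\|g(\theta,\widehat\theta_{h+1})-\Sigma_h(\theta-\bar\theta_h)\|\le2\kappa^2\Delta\alpha$. Using (B.2) and $16\omega\le\alpha$, we obtain
$$\widehat g(\theta,\widehat\theta_{h+1})=\Sigma_h(\theta-\bar\theta_h)+\widehat g_h+E,\qquad\|E\|\le3\kappa^2\Delta\alpha.$$

The vector $u=\theta-\bar\theta_h+\Sigma_h^{-1}\widehat g_h$ therefore evolves by
$$u\leftarrow(I-\eta\Sigma_h)u-\eta E.$$
Initially $\|u\|\le2\alpha$, by (B.1). Moreover $\|I-\eta\Sigma_h\|\le1-4\eta\lambda\le q$. After $n$ steps, since $\Delta\ge2/K$,
$$\|\widehat\theta_h-\bar\theta_h+\Sigma_h^{-1}\widehat g_h\|\le\frac\alpha{2K}+\frac{3\kappa^2\Delta\alpha}{4\lambda}\le\frac{\kappa^2\Delta\alpha}\lambda. \tag{B.6}$$

Telescoping the Bellman equations gives
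$$\widehat v_\pi-v_\pi=\sum_h\mathbb E_{\mu_h}[\widehat Q_h-\mathcal P\widehat Q_{h+1}]=\sum_h\mathbb E_{\mu_h}[f_{\widehat\theta_h}-f_{\bar\theta_h}].$$
Define
$$\psi=-\sum_h\nu_h^\top\Sigma_h^{-1}z(\theta_h^*,\theta^*_{h+1}).$$
By (B.5), (B.6) and $\|\nu_h\|\le\kappa$,
$$|\widehat v_\pi-v_\pi-\mathbb P_K\psi|\le\frac{2H\kappa^3\Delta\alpha}\lambda\le CR_K. \tag{B.7}$$

### B.4 Completion of the proof of Theorem 6.2

Within an episode, the contributions of successive transitions to $\psi$ are martingale differences. Hence $\mathbb E\psi=0$ and $\mathbb E\psi^2=\sigma^2$. Also $|\psi|\le b:=H\kappa^3/(4\lambda)$.

Bernstein's inequality gives, with probability at least $1-\delta/4$,
$$|\mathbb P_K\psi|\le\sigma\sqrt{\frac{2\log(8/\delta)}K}+\frac{2b\log(8/\delta)}{3K}.$$
The last term is at most $R_K$. Together with (B.4) and (B.7), this proves (i).

Since $\mathbb E|\psi|^3\le b\sigma^2$, the Berry–Esseen theorem puts $\sqrt K\,\mathbb P_K\psi$ within Kolmogorov distance $Cb/(\sigma\sqrt K)$ of $\mathcal N(0,\sigma^2)$. By (B.7) and the bound on the normal density, replacing $\mathbb P_K\psi$ with $\widehat v_\pi-v_\pi$ adds at most $\delta+C\sqrt KR_K/\sigma$. This proves (ii). The number of steps is $2nMH$. ∎

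### B.5 Proof of Theorem 7.1

Work on the event that (B.1) and (B.2) hold with halved right sides. Conditional on the data, apply Lemma B.1 to samples from the empirical distribution. By the triangle inequality, the resampled gradient satisfies (B.1) and (B.2) with conditional probability at least $1-\delta/4$.

Then (B.7) holds for both runs. Writing $\mathbb P_K^\circ$ for the resampled mean,
$$|\widehat v_\pi^\circ-\widehat v_\pi-(\mathbb P_K^\circ-\mathbb P_K)\psi|\le CR_K.$$

Let $\widehat\sigma^2$ be the empirical variance of $\psi$, and let $\chi=\sqrt KR_K/\sigma\ge b\sqrt{\iota/K}/\sigma$. Apply Bernstein's inequality to $\psi$ and $\psi^2$, using $\operatorname{Var}(\psi^2)\le b^2\sigma^2$. With probability at least $1-\delta/2$,
$$|\widehat\sigma^2/\sigma^2-1|\le C(\chi+\chi^2).$$

We may assume that $\chi$ is below a small absolute constant, since otherwise the theorem is trivial. Then $\widehat\sigma\ge\sigma/2$, and $\mathcal N(0,\widehat\sigma^2)$ is within Kolmogorov distance $C\chi$ of $\mathcal N(0,\sigma^2)$. The conditional Berry–Esseen theorem finishes the proof as in Section B.4. ∎

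## C Proofs for the Extensions

### C.1 Proof of Theorem 6.3

Appendix A and (B.1) use only the nonexpansiveness of $f\mapsto V_f$, so they hold for both operators. The condition on $K$ gives $10\kappa^3\omega\le\lambda\rho/32$. Theorem 6.1, with $U=\Theta$, bounds every residual by
$$\kappa(\alpha+4\kappa\varepsilon_0/\lambda)+\varepsilon_0\le\mathcal E.$$

In control, let $\widehat v=\mathbb E\max_a\widehat Q_1(s_1,a)$. Nonexpansiveness puts $\widehat v$ within $H\mathcal E$ of the optimal value. On $\widehat Q_{h+1}$, the optimality operator agrees with the evaluation operator of the greedy policy. Hence $\widehat v$ is also within $H\mathcal E$ of that policy's value.

For $\gamma<1$, iterate the inequality $\|\widehat Q_h-Q\|_\infty\le\mathcal E+\gamma\|\widehat Q_{h+1}-Q\|_\infty$. ∎

### C.2 Proof of Corollary 6.4

We use barycentric spanners (Awerbuch and Kleinberg, 2008). For each $\theta$, choose $x_1,\dots,x_d$ so that the absolute determinant of their gradients is at least half its supremum. This requires no queries.

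By Cramer's rule, every gradient at $\theta$ is a combination of these $d$ gradients with coefficients in $[-2,2]$. The uniform measure $\mu_\theta$ on the chosen points therefore satisfies
$$\sup_x|\nabla f_\theta(x)^\top v|\le2d\,\|\nabla f_\theta^\top v\|_{\mu_\theta}.$$
Thus $\Sigma_{\mu_\theta}(\theta)\succeq4\lambda I$. By smoothness, $\Sigma_{\mu_\theta}(\bar\theta)\succeq\lambda I$ whenever $\|\bar\theta-\theta\|\le\rho$.

At the iterate $\theta$, estimate the gradient from $K$ fresh transitions drawn from $\mu_\theta$. The argument of Section A.3 applies, using $\mu_{\mathbb T\beta}$ in Lemma A.1 and $\mu_\theta$ in Lemma A.2.

There are $T=2nMJ$ steps. By the pointwise bound in the proof of Lemma B.1, all gradient errors are at most $3\kappa^2\sqrt{\log(T/\delta)/K}$ with probability at least $1-\delta$. A polynomial $K$ therefore gives the stated residuals. ∎

## D Proof of Theorem 8.1

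Index coordinates by $0,\dots,m$, and let $e_0=(1,0,\dots,0)$. In this appendix $\pi$ is the circle constant. Define
$$\varphi_0(t)=\sin(\pi t/2),\qquad\varphi_1(t)=1-\cos(\pi t/2),$$
$$w=(1,2\mathsf z),\qquad\Theta=[-\tfrac14,\tfrac32]\times[-1,6]^m.$$

There is one initial state, with actions $(y,b)\in(\{1\}\times[0,1]^m)\times\{0,1\}$. The behavior policy draws $y_1,\dots,y_m,b$ as independent fair bits. The target policy takes $y=(1,\frac12,0,\dots,0)$ and $b=0$. All next states are absorbing and have one action.

With $\zeta$ as in LPN, let $L=2\zeta\varphi_b(w^\top y)$. Then $\mathbb E[L\mid y,b]=\varphi_b(w^\top y)$. In all three families, $L$ is the terminal payoff after action $(y,b)$. Therefore
$$v_\pi=\varphi_0(1+\mathsf z_1)=1-\mathsf z_1.$$

### D.1 What the labels reveal

On the behavior data,
$$L=\begin{cases}2\zeta(-1)^{\sum_{i\ge1}\mathsf z_iy_i},&b=0,\\ 2\zeta,&b=1.\end{cases}$$
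Changing $\mathsf z_1$ from $0$ to $2$ leaves the law of $(y,b,L)$ unchanged, but moves the value from $1$ to $-1$. This proves (a) for estimators that see only these triples.

For binary $\mathsf z$, the triples can be generated from LPN samples and fresh coins. An estimate with error below $1/2$ reveals $\mathsf z_1$. Permuting coordinates and taking majorities over $O(\log(2m))$ independent runs per coordinate recovers $\mathsf z$. This proves (b) for the same estimators.

We also need a covariance bound. For $v=(v_0,v')$, put $A=(v_0+\frac12\sum_{i\ge1}v_i)^2$. Then
$$\mathbb E(v^\top y)^2=A+\|v'\|^2/4,\qquad v_0^2\le2A+m\|v'\|^2/2.$$
Hence
$$\mathbb E[yy^\top]\succeq I/(2m+4). \tag{D.1}$$

### D.2 The first family

Action $(y,b)$ leads to the state $(t,b,\zeta)$, where $t=w^\top y\in[1,4m+1]$. Writing $\theta^{(0)}$ for the zeroth coordinate, set
$$f_\theta(y,b)=\varphi_b(\theta^\top y),\qquad f_\theta(t,b,\zeta)=2\zeta\varphi_b(\theta^{(0)}t),\qquad\theta_2^*=e_0.$$
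At every state, $\mathcal Pf_\theta=f_{\mathbb T\theta}$ with $\mathbb T\theta=\theta^{(0)}w\in\Theta$. This map is continuous, $\mathbb T0=0$, and $\theta_1^*=w$ is at distance at least $1/2$ from the boundary.

Since $\varphi_0'^2+\varphi_1'^2=\pi^2/4$, (D.1) gives
$$\Sigma(\theta)=\tfrac{\pi^2}8\mathbb E[yy^\top]\succeq I/(2m+4)\qquad\text{for all }\theta.$$
Assumption 5.1 holds with $\kappa=O(m^2)$. The FQE label is $L$, so Section D.1 proves hardness.

For binary $\mathsf z$, the smaller box $[-\frac14,\frac32]\times[-\frac12,3]^m$ has the same properties. Let $u$ be the difference of two of its points, and let $G(y)=e^{i\pi u^\top y/2}-1$. Then
$$\|G\|_{\bar\mu}^2=2\|f_\theta-f_{\theta'}\|_{\bar\mu}^2.$$
Flipping bit $j\ge1$ and using the triangle inequality gives $|e^{i\pi u_j/2}-1|\le2\|G\|_{\bar\mu}$. Since $|u_j|\le7/2<4$, it follows that $|u_j|\le C\|G\|_{\bar\mu}$.

Next,
$$|G(e_0)|\le\|G\|_{\bar\mu}+\frac\pi2\sum_{j\ge1}|u_j|\le Cm\|G\|_{\bar\mu}.$$
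As $|u_0|\le7/4$, this gives $|u_0|\le Cm\|G\|_{\bar\mu}$ and proves (8.1).

### D.3 The second family

Keep the class at the initial state. Let the next state be $L\in[-4,4]$ itself, and set $f_\theta(L)=\theta^{(0)}L$.

Then $Q_2=f_{e_0}$ and $Q_1=f_w$ at every state. Coverage is unchanged. The entire dataset now consists of the triples $(y,b,L)$, so Section D.1 applies to all estimators.

### D.4 The third family

Add a parameter $c\in[-1,2]$. Fix smooth functions $p_1,p_2:\mathbb R\to[0,1]$ such that

- $p_1=0$ on $(-\infty,\frac23]$ and $p_1=1$ on $[1,\infty)$;
- $p_2=0$ on $(-\infty,\frac13]$ and $p_2=1$ on $[\frac23,\infty)$.

Actions now have three types, which the behavior policy chooses uniformly. The target action has type I.

| Action | $f_{(\theta,c)}$ at the action | Next state | $f_{(\theta,c)}$ at the next state |
|---|---|---|---|
| I: $(y,b)$ | $p_1(c)\varphi_b(\theta^\top y)$ | $L$ | $p_1(c)L$ |
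| II: $y$ | $p_1(1-c)\,\theta^\top y$ | $s_{\rm II}$ | $0$ |
| III | $c$ | $s_{\rm III}$ | $c$ |

The terminal parameter is $(0,1)$. Completeness holds with the continuous map
$$\mathbb T(\theta,c)=(p_2(c)w,\,c).$$
For type I, $p_1(c)\ne0$ forces $p_2(c)=1$. For type II, $p_1(1-c)\ne0$ forces $p_2(c)=0$. Everywhere else the function depends only on $c$, which $\mathbb T$ preserves.

The endpoints of $\mathbb T(\Gamma)$ are $(0,0)$ and $(w,1)$. Type II covers the $\theta$ directions at the first, and type I covers them at the second. Type III covers $c$ at both. Since $p_1'(1)=0$, (D.1) gives $\Sigma\succeq I/(6m+12)$ at both endpoints.

Assumption 5.1 holds with polynomial $\kappa$ in this family and in the second. Types II and III carry no information about $\mathsf z$, and type I reveals only $(y,b,L)$. Section D.1 again applies to all estimators. ∎
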